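# Minimum Width and Optimal Depth of the Sparse Shortcut Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sparse shortcut topology, the hidden layers form a chain and each of them is also wired to the output. Fan *et al.* proved that such ReLU networks approximate every continuous function of $n$ variables with width $2n^2+n$. Later constructions give width $n+1$, which cannot be lowered without shortcuts. We first prove that the minimum width with shortcuts is exactly $n$, for every number of outputs. We then determine the cost in depth. For $n\ge2$, the worst-case uniform error of networks of width $n$ and depth $L$ on the $\alpha$-Hölder ball has exact order $L^{-2\alpha/(n+2)}$, with no logarithmic gap and no restriction on the weights. Networks of a larger fixed width reach $L^{-2\alpha/n}$, so the minimum width costs exactly as much as two additional input dimensions.

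**Impact Statement.** Shortcuts to the output add no nonlinear unit and send no information back to the hidden layers. We show that they still lower the width needed for universal approximation in every dimension, and we determine how deep the narrowest universal networks must be.

**Index Terms.** Shortcut network, minimum width, approximation rate, bit extraction.

## I. INTRODUCTION

A basic question about a network architecture is how narrow it can be while still approximating all continuous functions. A second question is how much depth is then needed. We answer both for the topology of Fan *et al.* [1]:

$$
h_0=x,\qquad h_k=(W_kh_{k-1}+b_k)^+\quad(1\le k\le L),\qquad F(x)=b+\sum_{k=0}^{L}V_kh_k. \tag{1}
$$

Here $x\in[0,1]^n$, $F(x)\in\mathbb R^m$, and $(\cdot)^+$ is the ReLU. The depth is $L$, and the width is the largest dimension of $h_1,\dots,h_L$. The shortcut $V_0h_0$ can be removed by adding one layer that copies the input.

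The main approximation result of [1] is that width $2n^2+n$ suffices for $m=1$, and that width one suffices for $n=m=1$. Its multivariate proof uses the Kolmogorov–Arnold theorem and gives no depth bound.

We write $|\cdot|$ for the maximum norm, $|\cdot|_2$ for the Euclidean norm, and $\|\cdot\|$ for the uniform norm. Let $\omega_f(t)=\sup_{|x-x'|\le t}|f(x)-f(x')|$. For $0<\alpha\le1$, let $\mathcal H^\alpha$ be the set of $f:[0,1]^n\to\mathbb R$ with $\omega_f(t)\le t^\alpha$ for all $t$. Define

$$
E_{n,\alpha}(L)=\sup_{f\in\mathcal H^\alpha}\ \inf_F\|f-F\|,
$$

where $F$ ranges over the networks (1) of width at most $n$ and depth at most $L$.

**Theorem 1.** For all $n,m\ge1$, the least width at which the networks (1) are dense in $C([0,1]^n,\mathbb R^m)$ is $n$.

**Theorem 2.** For $n\ge2$ there are constants $c_n,C_n>0$ such that, for all $L\ge1$ and $0<\alpha\le1$,

$$
c_nL^{-2\alpha/(n+2)}\le E_{n,\alpha}(L)\le C_nL^{-2\alpha/(n+2)}.
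$$

For $n=1$, the exact order is $L^{-\alpha}$.

These theorems rest on three contributions.

1. We construct a universal approximator of width $n$ whose hidden layers do not depend on the target (Section III-B).
2. We accelerate it by a reversible form of bit extraction that uses no additional neuron (Section III-C).
3. We prove that no network of width $n$ has a better rate (Section IV).

Throughout, constants in $O(\cdot)$ depend only on $n$.

## II. RELATED WORK

Lu *et al.* [2] proved $L^1$ universality of feedforward ReLU networks of width $n+4$. Hanin and Sellke [3] showed that the minimum width for uniform approximation of scalar functions is $n+1$. For the topology (1), the register construction (see [4]) gives width $n+1$ for every $m$: it stores the input in $n$ neurons and computes with one more. In both [3] and [4] the additional neuron performs the nonlinear operations, so a shortcut cannot simply replace it.

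In the weaker $L^p$ norms, Park *et al.* [5] and Kim *et al.* [6] found the exact minimum widths of feedforward ReLU networks. On a cube the answer is $\max\{n,m,2\}$ [6]. Residual networks were studied by Lin and Jegelka [7] and recently by Zhou *et al.* [8], who place the minimum block width for uniform approximation between $\max\{n,m\}$ and $\min\{n+m,\max\{2n+1,m\}\}$.

As for rates, Yarotsky [9] obtained the error $O(\omega_f(L^{-2/n}))$ at width $2n+10$ and showed that no fixed width gives a better exponent. Extensions to growing width and higher smoothness appear in [10]–[12], where the width is again above the minimum. Hernandez and Zuazua [13] obtained an $L^p$ rate at width $n+1$ with control of the weights.

*Table I. Approximation of scalar Lipschitz functions, $n\ge2$.*

| Work | Shortcuts | Width | Norm | Error at depth $L$ |
|---|---|---|---|---|
| [1] | to the output | $2n^2+n$ | uniform | no rate |
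| [3] | none | $n+1$ | uniform | $O(L^{-1/(n+1)})$ |
| [13] | none | $n+1$ | $L^p$ | $O(L^{-1/n})$ |
| [9] | none | $2n+10$ | uniform | $\Theta(L^{-2/n})$ |
| This paper | to the output | $n$ (minimal) | uniform | $\Theta(L^{-2/(n+2)})$ |

Our proofs borrow several ideas. Treating narrow ReLU layers as projections that cut pieces off a convex set comes from [5], [6], and changing a convex region in small steps is central to [3]. Bit extraction is due to Bartlett *et al.* [14], and its use on quantized increments to [9]. Running a computation backward to restore its input is Bennett's device [15]. The recurrence (4) below is a standard way to code orbits of Hénon-type maps by symbols (see [16]). Shifts are used to deal with transition regions in [17]. The counting of sign patterns follows Goldberg and Jerrum [18].

## III. EXPRESSIVITY

### A. Networks as sequences of projections

A *move* is a triple $(\ell,v,c)$, where $\ell:\mathbb R^n\to\mathbb R$ is affine, $\nabla\ell\cdot v=1$, and $c\in\mathbb R^m$. It changes a state $\xi\in\mathbb R^n$ to $\xi-\ell(\xi)^+v$ and *emits* $c\,\ell(\xi)^+$. Thus it projects along $v$ onto the half-space $\{\ell\le0\}$.

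A *program* consists of a finite sequence of moves and an affine map $A$. Started at the state $x$, it outputs $A(x)$ plus the sum of all emissions. The class of programs with a given number of moves is invariant under invertible affine changes of the input and under scaling of the output.

**Lemma 1.** On $[0,1]^n$:

(a) A program with $K$ moves is a network (1) of width $n$ and depth $K$.

(b) A network (1) of width at most $n$ and depth at most $L$ is a uniform limit of programs with $nL$ moves.

**Proof.** (a) Let $\xi_k$ be the state after move $k$. Choose affine coordinates $u=(u_1,\dots,u_{n-1},-\ell_k)$ such that $u_1,\dots,u_{n-1}$ are constant along $v_k$ and positive on the compact set of possible states $\xi_{k-1}$. Then $u(\xi_k)=u(\xi_{k-1})^+$, and we take this vector as $h_k$. The state $\xi_k$ is an affine function of $h_k$. The emission equals $c_k(\ell_k(\xi_{k-1})-\ell_k(\xi_k))$, which is affine in $(h_{k-1},h_k)$.

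(b) Pad the network to width $n$ and depth $L$, and perturb each $W_k$ to be invertible. Let $U_k$ be the composition of the first $k$ affine maps $h\mapsto W_jh+b_j$, and put $\xi_k=U_k^{-1}(h_k)$. Then $\xi_k=U_k^{-1}\big(U_k(\xi_{k-1})^+\big)$. Applying the ReLU to one coordinate at a time expresses this map as $n$ moves. Each state equals $x$ minus the sum of the earlier terms $\ell(\xi)^+v$. Hence the output in (1) is the output of a program. ∎

In the constructions we put $d=n-1$ and write a state as $(z,y)\in\mathbb R^d\times\mathbb R$, calling $y$ its height. For affine $r$, the *vertical move* with $\ell=y-r(z)$ and $v=(0,1)$ replaces $y$ by $\min\{y,r(z)\}$. A move is *silent* if $c=0$.

### B. A universal approximator of minimum width

**Proposition 1.** For every $N\ge1$ there are hidden layers of width $n$ and depth at most $4N^n$ with the following property. For every continuous $f:[0,1]^n\to\mathbb R^m$, some output weights, linear in $f$, give $\|f-F\|\le\omega_f(1/N)$.

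**Sketch.** We lower a concave ceiling through the cube in small patches. Each point reports how far each patch pushes it down. Weighted by vertical increments of $f$, these reports telescope.

**Analysis.** Let $p_1,\dots,p_M$, $M=N^d$, be the centers of the grid cubes of side $1/N$ in $[0,1]^d$. Put $\delta=1/(2N^2)$ and

$$
q_i(z)=|z-p_i|_2^2-|z|_2^2,\qquad g_0=\min_iq_i,\qquad g_i=\min\{g_{i-1},q_i-\delta\}.
$$

Each $q_i$ is affine, and $g_M=g_0-\delta$. So the functions $\varphi_i=(g_{i-1}-g_i)/\delta$ are nonnegative and sum to one.

If $\varphi_i(z)>0$, then $|z-p_i|_2^2<\min_j|z-p_j|_2^2+\delta$. The minimum can be taken in each coordinate separately. Thus each coordinate of $z-p_i$ has square less than $1/(4N^2)+\delta$, and

$$
\varphi_i(z)>0\ \Longrightarrow\ |z-p_i|<1/N. \tag{2}
$$

Choose $\eta>0$ with $|\eta g_i|<1/(2N)$ on $[0,1]^d$ for all $i$, and set $G_{j,i}=(j-\frac12)/N+\eta g_i$. Define

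$$
\Delta_{0,i}=f(p_i,0),\qquad \Delta_{j,i}=f(p_i,\tfrac jN)-f(p_i,\tfrac{j-1}N)\quad(j\ge1).
$$

For $j=N,N-1,\dots,0$, first use $M$ silent vertical moves to lower the height to $\min\{y,G_{j,0}(z)\}$. Then, for $i=1,\dots,M$, use one vertical move with $c=\Delta_{j,i}/(\eta\delta)$ to lower it to $\min\{y,G_{j,i}(z)\}$. There are $2M(N+1)\le4N^n$ moves, and only their coefficients $c$ depend on $f$.

Suppose the input has height $y\in[\frac{J-1}N,\frac JN]$, where $1\le J\le N$. Move $(j,i)$ emits nothing if $j>J$, and emits $\varphi_i(z)\Delta_{j,i}$ if $j<J$. If $j=J$, it emits a fraction $\theta_i\in[0,1]$ of that amount. Therefore

$$
F(z,y)=\sum_i\varphi_i(z)\Big[(1-\theta_i)f(p_i,\tfrac{J-1}N)+\theta_if(p_i,\tfrac JN)\Big].
$$

By (2), this is a convex combination of values of $f$ at points within distance $1/N$ of $(z,y)$. Lemma 1(a) finishes the proof. ∎

**Proof of Theorem 1.** Proposition 1 shows that width $n$ suffices. At a smaller width, $W_1v=0$ for some $v$ with $|v|_2=1$, so $F$ is affine on every line parallel to $v$. Let $o$ be the center of the cube. On the points $o-v/2,\ o,\ o+v/2$, the second difference of $F$ is $0$ and that of $|x|_2^2$ is $1/2$. A target with first coordinate $|x|_2^2$ therefore has error at least $1/8$. ∎

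**Remark 1.** For Lipschitz targets, the rate $L^{-1/n}$ of Proposition 1 is optimal among weight choices that are continuous in $f$ [9, Theorem 1(b)]. It also gives the upper bounds of Theorem 2 for $n=1,2$.

### C. The optimal construction for $n\ge3$

**Proposition 2.** Let $n\ge3$, $N\ge1$ and $f\in C([0,1]^n)$. There is a network (1) of width $n$ and depth $O(N^{(n+2)/2})$ with $\|f-F\|\le(3n+3)\,\omega_f(1/N)$.

**Sketch.** Proposition 1 spends $O(N^d)$ moves on each horizontal level. Oblique moves can also slide the points that lie on the ceiling. We use these slides to store a table of increments in the fine digits of two coordinates, decode it in all cells at once, and restore the coordinates exactly. A level then costs $O(N^{(d+1)/2})$ moves. Points that the ceiling first reaches in the middle of a level execute only part of this procedure, and their error must be controlled too.

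**Preliminaries.** Let $\pi:\mathbb R^d\to\mathbb R$ be linear and nonzero. Take $M$ intervals $[a_i,b_i]$ with disjoint interiors and points $p_i\in(a_i,b_i)$. Let $\Lambda_i$ be the hat function with support $[a_i,b_i]$ and peak value $1$ at $p_i$. Take numbers $c_i$ and vectors $w_i\in\mathbb R^d$ with $p_i+\pi(w_i)\in(a_i,b_i)$.

These data define a *hat step* of size $M$. Applied with *fraction* $\theta\in[0,1]$, it performs

$$
z\mapsto z+\theta\sum_i\Lambda_i(\pi z)w_i\qquad\text{and emits}\qquad\theta\sum_i\Lambda_i(\pi z)c_i. \tag{3}
$$

A *full run* of a sequence of hat steps uses $\theta=1$ at every step. A *fractional run* uses arbitrary fractions. We need two observations.

- The map $s\mapsto s+\Lambda_i(s)\pi(w_i)$ is an increasing bijection of $[a_i,b_i]$. A full hat step is inverted by the hat step with peaks $p_i+\pi(w_i)$ and vectors $-w_i$.
- Let $\psi$ be a compactly supported continuous piecewise linear function with $M$ breakpoints, and let $\pi(w)=0$. Expand $\psi$ in hats and separate the even and odd ones. Then the *shear* $z\mapsto z+\psi(\pi z)w$ is two hat steps of total size at most $M$. So is the *readout* that emits $\psi(\pi z)$ and fixes $z$. In a fractional run, the displacement is at most $|w|\sup|\psi|$. The emission is at most $\sup|\psi|$ in absolute value, and is zero if $\pi z$ is outside the support of $\psi$.

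**Lemma 2.** Fix a hat step of size $M$, a bounded set $Z\subset\mathbb R^d$, and heights $t'<t$. There are $2M+2$ moves that act as follows on each state $(z,y)$ with $z\in Z$ and $y\le t$. They perform (3) with some fraction $\theta(z,y)$ and change the height to $\min\{y,t'\}$. One can take $\theta=1$ if $y=t$, and $\theta=0$ if $y\le t'$.

**Proof.** Let $g(s)=\frac{t+t'}2-\eta\sum_i|s-p_i|$. Choose $\eta>0$ so small that $t'<g<t$ on an interval containing $\pi(Z)$ and all $[a_i,b_i]$. As $g$ is the minimum of $M+1$ affine functions, $M+1$ silent vertical moves change the height to $\min\{y,g(\pi z)\}$.

Let $r_i$ be the affine function agreeing with $g$ at $a_i$ and $b_i$, and let $r_i'$ be its slope. On $[a_i,b_i]$ we have $g-r_i=\epsilon_i\Lambda_i$ for some $\epsilon_i>0$. Elsewhere $g\le r_i$ by concavity. For each $i$ apply the move

$$
\ell=y-r_i(\pi z),\qquad v=\Big(-\frac{w_i}{\epsilon_i},\ 1-\frac{r_i'\,\pi(w_i)}{\epsilon_i}\Big),\qquad c=\frac{c_i}{\epsilon_i},
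$$

which satisfies $\nabla\ell\cdot v=1$.

A state on or below the graph of $g\circ\pi$ is affected only if $\pi z\in(a_i,b_i)$. In that case $\ell^+=\theta\epsilon_i\Lambda_i(\pi z)$ with $\theta\in[0,1]$, so the move performs (3). We have $\theta=1$ on the graph and $\theta=0$ at heights at most $t'$. An affected state lands on the chord over $[a_i,b_i]$. It is therefore above height $t'$ and unaffected by the other chord moves. A final silent vertical move with $r=t'$ completes the construction. ∎

**Lemma 3 (reversible decoder).** Let $d\ge2$, let $R\ge4$ be a perfect square, and let $0<\beta<1/2$. Put $\Gamma=\{0,\dots,R-1\}^d$. For every table $b:\Gamma\to\{-1,0,1\}$ there is a sequence of hat steps, of total size $O(R^{(d+1)/2})$, such that:

(i) a full run returns every $z\in\mathbb R^d$ to itself;

(ii) a full run from $z\in k+[0,1-\beta]^d$, $k\in\Gamma$, emits $b(k)$ in total;

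(iii) every fractional run from any $z$ ends within distance $3$ of $z$, and its total emission lies in $[-1,1]$.

**Proof.** *Addresses.* Put $T=R^{(d-1)/2}$, $r=\lceil(d-1)/2\rceil$ and $\rho=1/(32TR^d)$. Then $1\le r\le d-1$, and the integer $T$ divides $R^r$. Define

$$
\pi(z)=\sum_{a=1}^dR^{a-1}z_a,\qquad \pi'(z)=\sum_{a=1}^rR^{a-1}z_a.
$$

The map $\pi$ enumerates $\Gamma$. Write $\pi(k)=GT+s$ with $0\le s<T$, and call $G$ the group and $s$ the position of $k$. There are $R^d/T$ groups, and $\pi'(k)\equiv s\pmod T$.

*Codes.* Fix a group $G$. Let $D_{2s+1}$ be the table entry at its position $s$, and let $D_\tau=0$ for even $\tau$. Consider the system

$$
U_\tau=D_\tau+\frac{U_{\tau+1}-U_{\tau-1}}{10}\quad(1\le\tau<2T),\qquad U_0=-\frac{U_1}R,\qquad U_{2T}=0. \tag{4}
$$

As a function of $(U_1,\dots,U_{2T-1})$, the right side is a contraction with constant $1/5$. So there is a unique solution $U^G$, and it satisfies $|U_\tau^G|\le5/4$ and $|U^G_\tau-D_\tau|\le1/4$.

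*Auxiliary functions.* By linear interpolation, choose compactly supported continuous piecewise linear functions as follows. Below, $D$ ranges over $\{-1,0,1\}$ and $u$ over $[D-\frac13,D+\frac13]$.

- The function $\lambda$ equals $U_1^G$ on $[GT,GT+T-1]$ for each group $G$. It has $O(R^d/T)$ breakpoints, and $|\lambda|\le5/4$.
- The function $\psi$ satisfies $\psi(I+\rho u)=10\rho(u-D)$ for $I=0,\dots,R-1$. It has $O(R)$ breakpoints, and $|\psi|\le4\rho$.
- For $0\le s<T$, the function $\chi_s$ satisfies $\chi_s(I+R^{r-1}\rho u)=D$ for the integers $I\in[0,R^r)$ with $I\equiv s\pmod T$. It is supported within distance $1/4$ of these integers, and $|\chi_s|\le1$. There are $R^r/T\le\sqrt R$ such integers, so it has $O(R)$ breakpoints.

*The sequence.* A number $\kappa\in(0,1)$ will be fixed below. Let $e_a$ denote the coordinate vectors.

1. For each coordinate $z_a$, apply one silent hat step on the intervals $[I,I+1]$, $0\le I<R$, that moves $I+1-\beta$ to $I+\kappa$ in the direction $e_a$.
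2. Apply the shear $z\mapsto z+\rho\lambda(\pi z)(e_r-e_{r+1}/R)$. Its direction lies in $\ker\pi$.
3. For $\tau=1,\dots,2T-1$ do the following. If $\tau=2s+1$, emit $\chi_s(\pi'z)$ and then add $\psi(z_r)$ to $z_{r+1}$. If $\tau$ is even, add $\psi(z_{r+1})$ to $z_r$.
4. Undo all preceding steps in reverse order, without emissions.

The total size is $O(R+R^d/T+TR)=O(R^{(d+1)/2})$, and (i) holds by construction.

For (ii), first run parts 2 and 3 from $z=k$, where $k$ is in group $G$. Part 2 gives $z_r=k_r+\rho U_1^G$ and $z_{r+1}=k_{r+1}+\rho U_0^G$. By (4), $U_{\tau+1}=U_{\tau-1}+10(U_\tau-D_\tau)$. Hence iteration $\tau$ replaces the offset $\rho U^G_{\tau-1}$ by $\rho U^G_{\tau+1}$. At readout $s$ we thus have

$$
\pi'(z)=\pi'(k)+R^{r-1}\rho\,U^G_{2s+1}.
$$

This readout emits $b(k)$ if $s$ is the position of $k$, and $0$ otherwise. In both cases $\chi_s$ is constant near its argument.

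By continuity, the emissions of parts 2 and 3 are the same for all starting points in a neighborhood of $k$. These parts do not depend on $\kappa$. So we can choose $\kappa$ such that this neighborhood contains $k+[0,\kappa]^d$ for every $k\in\Gamma$. Part 1 maps $k+[0,1-\beta]^d$ onto that set, which proves (ii).

For (iii), part 1 and its inverse each move every coordinate by at most $1$. The displacements in parts 2 and 3 sum to at most $8T\rho\le1/2$, and so do those in their inverses. This gives the bound $3$. During part 3, $\pi'(z)$ varies by at most $8T\rho R^r\le1/4$. The supports of different $\chi_s$ are at least $1/2$ apart, so at most one readout emits anything. ∎

**Analysis of Proposition 2.** We may assume $\omega=\omega_f(1/N)>0$. Rescale the cube to $[3,N+3]^d\times[0,N]$, and let $u$ be the function $(f-f(0))/\omega$ in these coordinates. Then $|u|\le N$. Extend $u$ to all $z\in\mathbb R^d$ by clamping each coordinate to $[3,N+3]$. For $-N\le y\le0$, set $u(z,y)=(1+y/N)u(z,0)$.

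Let $R$ be the least perfect square with $R\ge N+7$. For $k\in\Gamma$ and integers $j$, put

$$
a_j(k)=\lfloor u(k,j)\rfloor\quad(-N\le j\le N),\qquad b_j=a_j-a_{j-1}\quad(-N<j\le N).
$$

Then $a_{-N}=0$ and $b_j(k)\in\{-1,0,1\}$. Also $|a_j(k)-a_j(k')|\le1$ whenever $|k-k'|\le1$.

Let $\beta=1/(4N)$, $s_j=(j+N)\beta\in(0,\frac12]$, and $\mathbf 1=(1,\dots,1)$. For $j=N,N-1,\dots,-N+1$, *level* $j$ applies the decoder for $b_j$ in the shifted variable $z+s_j\mathbf 1$. We implement its hat steps by Lemma 2, in consecutive height intervals descending from $j$ to $j-1$. The total number of moves is $O(N\cdot R^{(d+1)/2})=O(N^{(n+2)/2})$.

Take an input $(z,y)$ with $y\in[J-1,J]$, where $1\le J\le N$. Levels above $J$ do nothing. Level $J$ makes a fractional run. By (iii), it emits at most $1$ in absolute value and ends at $(z',J-1)$ with $|z'-z|\le3$. By (i), every later level makes a full run from this same $z'$.

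Put $k_j=\lfloor z'+s_j\mathbf 1\rfloor\in\Gamma$. By (ii), a level $j<J$ emits $b_j(k_j)$ unless some coordinate of $z'+s_j\mathbf 1$ has fractional part in $(1-\beta,1)$. For each coordinate this happens at most once, since the shifts are $\beta$ apart and lie in $(0,\frac12]$. So there are at most $d$ exceptional levels. By (iii), each is wrong by at most $2$.

Next,

$$
\sum_{j=-N+1}^{J-1}b_j(k_j)=a_{J-1}(k_{J-1})+\sum_{j=-N+1}^{J-2}\big(a_j(k_j)-a_j(k_{j+1})\big).
$$

Each coordinate of $k_j$ changes at most once as $j$ varies, and then by one. So the last sum is at most $d$ in absolute value. Finally, $(k_{J-1},J-1)$ is within distance $4$ of $(z,y)$, which gives $|a_{J-1}(k_{J-1})-u(z,y)|\le5$.

The total emission therefore differs from $u(z,y)$ by at most $1+2d+d+5=3n+3$. Multiply by $\omega$, add $f(0)$, and apply Lemma 1(a). ∎

**Remark 2.** Taking $N$ of order $L^{2/(n+2)}$ proves the upper bound in Theorem 2. For bounded $L$, a constant network suffices. For $m$ outputs, run $m$ decoders in each level. At most one of them is interrupted for a given input, so the error bound is unchanged and the depth is multiplied by $m$.

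## IV. DEPTH LOWER BOUND ANALYSIS

### A. Geometry of a program

Let $m=1$ and $K=nL+1$. Call a program with $K$ moves *regular* if $\ell_K>0$ on the cube and, when $n\ge2$, no two of the hyperplanes $H_k=\{\ell_k=0\}$ are parallel. To a program from Lemma 1(b) we may append a silent move, and we may then perturb all moves slightly. So it suffices to prove lower bounds for regular programs.

Define the convex sets

$$
S_k=\bigcap_{j\le k}\{\ell_j\le0\},\qquad C_k=S_{k-1}\cap\{\ell_k\ge0\},\qquad \Phi_k=S_{k-1}\cap H_k,
$$

with $S_0=\mathbb R^n$. We call $C_k$ a *cap* and $\Phi_k$ its *face*. The caps cover the cube.

Two points $x$ and $x+tv_k$ of $C_k$ are fixed by the first $k-1$ moves and merged by move $k$. Hence, with $\gamma_k=\nabla A\cdot v_k+c_k$,

$$
F(x+tv_k)=F(x)+\gamma_kt\qquad\text{whenever }x,\ x+tv_k\in C_k. \tag{5}
$$

Let $Q$ be a closed convex subset of the cube. An index $k$ is *branching* at $Q$ if $Q\cap\Phi_k\cap H_j\ne\emptyset$ for some $j<k$. It is *separating* at $Q$ if it is not branching and $Q\cap\Phi_k\ne\emptyset$.

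If $k$ is separating, then $\max_{j<k}\ell_j$ has no zero on the connected set $Q\cap H_k$ and is negative somewhere on it. Thus

$$
k\text{ separating at }Q\ \Longrightarrow\ \ell_j<0\text{ on }Q\cap H_k\text{ for all }j<k. \tag{6}
$$

In particular, $Q\cap H_k$ then misses all earlier caps.

### B. Dimensions $n\ge3$

**Proposition 3.** For $n\ge3$, $E_{n,\alpha}(L)\ge c_nL^{-2\alpha/(n+2)}$.

**Sketch.** Divide the cube into $N^n$ cells. By (5), we can compare the value of $F$ at the center of a cell with a value on its boundary, following a path that visits caps in decreasing order. Essentially only the branching indices offer this path a choice, and a typical cell has $O(K/N^2)$ of them. So the $O(K)$ parameters control about $K^2/N^2$ signs, whereas a general network of this size controls about $K^2$.

**Preliminaries.** We use two standard facts.

(F1) A family of $s\ge1$ polynomials of degree at most $D\ge1$ in $P$ real variables takes at most $(8eDs)^P$ sign vectors in $\{-,0,+\}^s$. This is a form of Warren's bound; see [18].

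(F2) Consider a finite list of affine functions on $\mathbb R^n$ that contains the constant $1$ and whose coefficient vectors span $\mathbb R^{n+1}$. The signs of the maximal minors of the coefficient matrix determine the set of sign vectors that the list takes on $\mathbb R^n$. This is the statement that a chirotope determines its covectors [19, Chapter 3].

**Analysis.** Consider the $N^n$ closed grid cells $Q$ of side $1/N$, with centers $x_Q$. For each choice of signs $\sigma=(\sigma_Q)$, define

$$
f_\sigma(x)=\sigma_QN^{1-\alpha}\operatorname{dist}(x,\partial Q)\qquad(x\in Q),
$$

with distance in the maximum norm. This function is $N^{1-\alpha}$-Lipschitz and bounded by $N^{-\alpha}/2$, so it lies in $\mathcal H^\alpha$.

Suppose that $E_{n,\alpha}(L)<N^{-\alpha}/4$. For each $\sigma$, fix a regular program $F$ with $\|F-f_\sigma\|<N^{-\alpha}/4$. Then

$$
\operatorname{sign}\big(F(x_Q)-F(x)\big)=\sigma_Q\qquad\text{for all }x\in\partial Q. \tag{7}
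$$

We regard the coefficients of all $\ell_k,v_k,\gamma_k$ as $P=(2n+2)K$ real variables.

*Step 1: most cells have few branching indices.* A point of $\Phi_k\cap H_j$, $j<k$, lies on the boundary of $\Phi_k$ relative to $H_k$, because $H_j$ is not parallel to $H_k$. So if $k$ is branching at $Q$, then $Q$ meets the boundary, relative to $H_k$, of the convex set $\Phi_k\cap[0,1]^n$.

Let $t=\sqrt n/N$. The $t$-neighborhood of this boundary within $H_k$ has $(n-1)$-volume $O(t)$. Indeed, the outer part is bounded by Steiner's formula, and the inner part by $t$ times the surface area. Its $t$-neighborhood in $\mathbb R^n$ therefore has volume $O(t^2)$, and contains every cell at which $k$ is branching. There are thus $O(N^{n-2})$ such cells.

Summing over $k$, we find a number $B=O(K/N^2)$, independent of the program, such that at least half of the cells have at most $B$ branching indices. Call these cells *light*.

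*Step 2: types.* The *type* of a program is the set of sign vectors taken by the list consisting of $\ell_1,\dots,\ell_K$, the functions $x_a-i/N$ for $1\le a\le n$ and $0\le i\le N$, and $1$. By (F1) and (F2), there are $\exp O(K\log(KN))$ types.

For each cell $Q$, the type determines the branching indices and the separating indices. It also determines whether $\ell_k>0$ on $C_j\cap Q$, for each pair $j,k$.

*Step 3: a path to the boundary.* Fix $Q$. Put $y_0=x_Q$ and choose $k_1$ with $y_0\in C_{k_1}$. Given $y_{i-1}\in C_{k_i}\cap Q$, let $t_i\ge0$ be maximal such that

$$
y_i=y_{i-1}+t_iv_{k_i}\in Q\cap S_{k_i-1}.
$$

The segment lies in $C_{k_i}$, since $\ell_{k_i}$ increases along it. Some defining constraint $\lambda_i\le0$ of $Q\cap S_{k_i-1}$ satisfies $\lambda_i(y_i)=0$ and $\nabla\lambda_i\cdot v_{k_i}>0$.

If $\lambda_i$ defines a facet of $Q$, stop. Otherwise $\lambda_i=\ell_j$ for some $j<k_i$. Then $y_i\in\Phi_j$, and we continue with $k_{i+1}=j$. This gives an *itinerary* $k_1>\dots>k_r$ and an endpoint $y_r\in\partial Q$, with

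$$
t_i=-\frac{\lambda_i(y_{i-1})}{\nabla\lambda_i\cdot v_{k_i}},\qquad y_i=y_{i-1}+t_iv_{k_i}. \tag{8}
$$

*Step 4: there are few itineraries.* Each of $k_2,\dots,k_r$ is branching or separating at $Q$. Let $k$ be any separating index with $k_r<k<k_1$, and choose $i$ with $k_i\ge k>k_{i+1}$.

The path from $y_i$ onward, together with $C_{k_r}\cap Q$, is a connected subset of $Q$ covered by caps of index less than $k$. By (6), $\ell_k$ has a constant nonzero sign on this set. Since $y_i\in C_{k_i}$, the sign is positive if $k=k_i$ and negative if $k<k_i$. So $k$ belongs to the itinerary exactly when $\ell_k>0$ on $C_{k_r}\cap Q$.

Given the type, an itinerary is therefore determined by its first index, its last index, and the branching indices it contains. For each type and each light cell, we obtain a list of at most $2nK^22^B$ *candidates*, each consisting of a decreasing index sequence and a facet of $Q$. For every program of that type, the list contains the itinerary and final facet of Step 3.

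*Step 5: counting.* For a candidate, let $\lambda_i=\ell_{k_{i+1}}$ for $i<r$, and let $\lambda_r$ define the chosen facet. Then (8) defines $t_i$ and $y_i$ as rational functions of the $P$ variables. They have the common denominator $\prod_i\nabla\lambda_i\cdot v_{k_i}$, and numerators of degree $O(K)$.

Call the candidate *valid* if this denominator is nonzero, $y_{i-1},y_i\in C_{k_i}$ for all $i$, and $y_r\in Q$. By Steps 3 and 4, a valid candidate exists. For every valid candidate, (5) and (7) give

$$
\operatorname{sign}\sum_i\gamma_{k_i}t_i=-\sigma_Q.
$$

Validity and the sign on the left are determined by the signs of $O(K^2)$ polynomials of degree $O(K)$.

For a fixed type, the signs of $O(N^nK^42^B)$ such polynomials thus determine $\sigma_Q$ on all light cells. By (F1), they take $\exp O(K(B+\log(KN)))$ sign vectors. A type together with a sign vector is compatible with at most $2^{N^n/2}$ of the $2^{N^n}$ choices of $\sigma$. Taking logarithms gives

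$$
N^n\le C\Big(\frac{K^2}{N^2}+K\log(KN)\Big), \tag{9}
$$

with $C$ depending only on $n$.

Now take $N=\lceil aK^{2/(n+2)}\rceil$ with $a\ge2$, so that $K\le(N/a)^{(n+2)/2}$. Since $(n+2)/2<n$, the right side of (9) is $O(a^{-(n+2)/2}N^n)$. For large $a=a(n)$ this is a contradiction. Hence $E_{n,\alpha}(L)\ge N^{-\alpha}/4$ for this $N$. ∎

### C. Dimensions one and two

For $n=2$, inequality (9) loses a logarithm. We remove it by showing that a particular function cannot be approximated without branching. In this subsection distances and discs are Euclidean, and $\mathbb D_t$ is the closed disc of radius $t$ about the origin.

Fix distinct points $a_1,a_2,a_3$ on the unit circle, and put

$$
\phi(x)=\sum_{i=1}^32^{i-1}\log\big(1+|x-a_i|_2^2\big).
$$

**Lemma 4.** There is $\epsilon_0>0$ with the following property. If the caps of a planar program $F$ cover $\mathbb D_{100}$ and no index is branching at $\mathbb D_{100}$, then $\sup_{\mathbb D_{100}}|F-\phi|\ge\epsilon_0$.

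**Proof.** For a function $g$ and points $p\ne q$, define the *profile*

$$
g_{p,q}(s)=g((1-s)p+sq)-(1-s)g(p)-sg(q),\qquad0\le s\le1.
$$

*The profile of $\phi$ determines $(p,q)$.* Suppose $\phi_{p,q}=\phi_{p',q'}$, and let $I,I'$ be the two affine parametrizations. The analytic function $\phi\circ I-\phi\circ I'$ is affine on $[0,1]$, hence on $\mathbb R$. It grows at most logarithmically, so it is constant.

Let $P_i=1+|I-a_i|_2^2$ and $P_i'=1+|I'-a_i|_2^2$. These are irreducible real quadratics, and $P_1P_2^2P_3^4$ is proportional to $P_1'P_2'^2P_3'^4$. The subsets of $\{1,2,4\}$ have distinct sums. Unique factorization therefore gives $P_i=\mu P_i'$ for all $i$, where $\mu=|q-p|_2^2/|q'-p'|_2^2$.

Subtracting these identities gives $(I-\mu I')\cdot(a_i-a_j)=0$, so $I=\mu I'$. Then $\mu=\mu^2$, and hence $I=I'$.

By compactness, there is $\epsilon_0>0$ such that $\|\phi_{p,q}-\phi_{p',q'}\|\ge4\epsilon_0$ whenever

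$$
p,q\in\mathbb D_5,\qquad |p-q|_2=3,\qquad\max\{|p-p'|_2,|q-q'|_2\}=1. \tag{10}
$$

Profiles of $F$ and $\phi$ on the same segment differ by at most $2\sup|F-\phi|$. So it suffices to find points satisfying (10) with $F_{p,q}=F_{p',q'}$. By (5) and convexity, if both endpoints lie in $C_k$, then moving either of them along $v_k$ within $C_k$ preserves the profile of $F$.

*Case 1: no face meets $\mathbb D_3$.* Let $k$ be least such that $\ell_k\ge0$ somewhere on $\mathbb D_3$. Then $\ell_k$ has no zero there, so $\mathbb D_3\subset C_k$. Translate a segment of length $3$, centered at the origin, by distance $1$ along $v_k$.

*Case 2: a face $\Phi_k$ meets $\mathbb D_3$.* By (6), we can choose $p,q\in\Phi_k\cap\mathbb D_5$ at distance $3$. Start with $(p',q')=(p,q)$. Move $p'$, and then $q'$, along $v_k$ until it first meets a line of smaller index. If an endpoint reaches distance $1$ from its original position, stop, because (10) holds. Otherwise $p'\in\Phi_j$ and $q'\in\Phi_{j'}$ with $j,j'<k$. If $j=j'$, repeat with $j$ in place of $k$. The index decreases, so the process ends, and it remains to exclude $j\ne j'$.

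Suppose $j\ne j'$. By (6), the lines $H_j,H_{j'},H_k$ cut pairwise disjoint chords from $\mathbb D_{100}$. Each chord meets $C_k\cap\mathbb D_6$. Hence each of the three functions $\ell_j,\ell_{j'},-\ell_k$ is negative on the other two chords.

The three parts of the disc where these functions are positive are then pairwise disjoint. Indeed, suppose two of the functions are positive at one point. Move from it straight toward one of their two chords. At the first point where one of them vanishes, the other is nonnegative, which is impossible.

Each of the three lines meets $\mathbb D_6$, so each part has area at least $5000\pi-1200$. This exceeds a third of the area $10000\pi$ of the disc, a contradiction. ∎

**Proposition 4.** For $n\in\{1,2\}$, $E_{n,\alpha}(L)\ge cL^{-\alpha/n}$ with an absolute constant $c>0$.

**Analysis.** Let $n=2$, and let $N$ be the least integer with $N^2>2K$. Fix a Lipschitz function $\tilde\phi$ that is supported in $(-200,200)^2$ and equals $\phi$ on $\mathbb D_{100}$. For a small absolute constant $c'>0$, the function

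$$
f(x)=c'N^{-\alpha}\sum_Q\tilde\phi\big(400N(x-x_Q)\big)
$$

belongs to $\mathcal H^\alpha$.

The $N^2$ discs of radius $1/(4N)$ about the points $x_Q$ are disjoint. A face is an interval of a line, and its index can be branching only at a disc containing one of its at most two endpoints. So every regular program has a disc with no branching index. Lemma 4, after rescaling, gives $\|f-F\|\ge c'\epsilon_0N^{-\alpha}$.

Let $n=1$. By (5), $F$ is affine on each cap, and some cap contains a subinterval of $[0,1]$ of length $1/K$. With $N=2K$, this subinterval contains a whole grid cell. On that cell, every affine function has error at least $N^{-\alpha}/4$ against $N^{1-\alpha}\operatorname{dist}(x,\mathbb Z/N)\in\mathcal H^\alpha$. ∎

Propositions 1–4 together prove Theorem 2.

## V. DISCUSSION

The two extra dimensions in the rate have a geometric source. At width $n$, the choices open to the paths of Section IV are controlled by the boundaries of the faces, which have codimension two. Each move therefore contributes a choice in only a fraction $O(N^{-2})$ of the cells. With $K$ of order $N^{(n+2)/2}$, a typical cell has $O(N^{(n-2)/2})$ branching indices. This is the order of the number $T$ of decoding rounds in Lemma 3.

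Theorem 1 and the upper bound in Theorem 2 extend to every activation $\varsigma$ with $\varsigma(\lambda t)/\lambda\to t^+$ locally uniformly as $\lambda\to\infty$, such as softplus, GELU and SiLU. One replaces each ReLU by a rescaled copy of $\varsigma$, at an arbitrarily small additional error. The obstruction below width $n$ holds for every activation. The depth lower bound is proved only for the ReLU and the uniform norm.

The construction of Proposition 2 uses weights of high precision, as other bit-extraction results do. We make no claim that training finds these weights, and we do not address the generalization bounds in [1].

## VI. CONCLUSION

The sparse shortcut topology is universal exactly when its width is at least the input dimension, whatever the number of outputs. At that width, uniform accuracy $\varepsilon$ on the Lipschitz ball requires, and is achieved by, depth of order $\varepsilon^{-(n+2)/2}$ for $n\ge2$ and $\varepsilon^{-1}$ for $n=1$. The optimal rate at width $n$ for smoother targets remains open.

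## REFERENCES

[1] F.-L. Fan, D. Wang, H. Guo, Q. Zhu, P. Yan, G. Wang, and H. Yu, "On a sparse shortcut topology of artificial neural networks," *IEEE Trans. Artif. Intell.*, vol. 3, pp. 595–608, 2022; arXiv:1811.09003.

[2] Z. Lu, H. Pu, F. Wang, Z. Hu, and L. Wang, "The expressive power of neural networks: A view from the width," *NeurIPS*, 2017.

[3] B. Hanin and M. Sellke, "Approximating continuous functions by ReLU nets of minimal width," arXiv:1710.11278, 2017.

[4] P. Kidger and T. Lyons, "Universal approximation with deep narrow networks," *COLT*, 2020.

[5] S. Park, C. Yun, J. Lee, and J. Shin, "Minimum width for universal approximation," *ICLR*, 2021.

[6] N. Kim, C. Min, and S. Park, "Minimum width for universal approximation using ReLU networks on compact domain," *ICLR*, 2024.

[7] H. Lin and S. Jegelka, "ResNet with one-neuron hidden layers is a universal approximator," *NeurIPS*, 2018.

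[8] Q. Zhou, X. Zhou, and X.-S. Yang, "Minimum block width for universal approximation by residual neural networks with inner width one," arXiv:2607.04597, 2026.

[9] D. Yarotsky, "Optimal approximation of continuous functions by very deep ReLU networks," *COLT*, 2018.

[10] Z. Shen, H. Yang, and S. Zhang, "Optimal approximation rate of ReLU networks in terms of width and depth," *J. Math. Pures Appl.*, vol. 157, 2022.

[11] J. W. Siegel, "Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces," arXiv:2211.14400, 2022.

[12] T. Nagler, "Optimal approximation of smooth functions by ReLU neural networks," arXiv:2610.22693, 2026.

[13] M. Hernandez and E. Zuazua, "Quantitative universal approximation and statistical estimation with narrow ReLU networks," arXiv:2612.08525, 2026.

[14] P. L. Bartlett, V. Maiorov, and R. Meir, "Almost linear VC-dimension bounds for piecewise polynomial networks," *Neural Comput.*, vol. 10, 1998.

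[15] C. H. Bennett, "Logical reversibility of computation," *IBM J. Res. Dev.*, vol. 17, 1973.

[16] S. Aubry and G. Abramovici, "Chaotic trajectories in the standard map. The concept of anti-integrability," *Physica D*, vol. 43, 1990.

[17] J. Lu, Z. Shen, H. Yang, and S. Zhang, "Deep network approximation for smooth functions," *SIAM J. Math. Anal.*, vol. 53, 2021.

[18] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, vol. 18, 1995.

[19] A. Björner, M. Las Vergnas, B. Sturmfels, N. White, and G. M. Ziegler, *Oriented Matroids*, 2nd ed. Cambridge Univ. Press, 1999.
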